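# How Many Mixture Fits Does Stable Variable Importance Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ inference for variable importance in one population takes two regression fits. Wang, Si, Guo and Liu (2024) extended such inference to importance that is stable across $M$ sources, assuming a learner that is accurate on every mixture of the sources. We ask how many of these mixture fits are needed. Our setting has squared loss, a bounded outcome, source-specific adjustment, bounded covariate shift and a strongly convex mixture value. A procedure sees the sample and may request fits at mixtures of its choice.

Even when the fits are exact, no fixed number of them yields a uniformly consistent estimator. For two sources, the number needed for uniform root-$n$ accuracy is
$$\frac{\log\log n}{\log(1+\sqrt2)}+O(1).$$
For every fixed $M$ it is of order $\log\log n$. Our bounds on the leading constant differ by at most a factor of two, and both are asymptotic to $M/\log M$. With a fixed number $r$ of rounds, the number is of order $(\log n)^{(M-1)/r}$. The lower bounds allow randomized procedures, arbitrarily small covariate shift, and known single-source regressions and density ratios. The sequential upper bounds hold for any bounded learner with uniform error $o(n^{-1/4})$.

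**Keywords:** Stable variable importance; Group distributionally robust learning; Black-box inference; Oracle complexity; Minimax lower bounds.

## 1 Introduction

### 1.1 Background and motivation

The importance of an exposure $X$ for an outcome $Y$, adjusting for $Z$, is often measured by comparing the regressions $Y\sim Z$ and $Y\sim(X,Z)$. Two sufficiently accurate fits give root-$n$ inference, however they were produced.

The MIMAL framework of Wang et al. (2024) treats several heterogeneous sources. It combines a shared effect $f(X,Z)$ with source-specific adjustments $g_m(Z)$ and maximizes the smallest gain in prediction. Its theory asks for the usual $o(n^{-1/4})$ learning rate, but on a continuum of regression tasks, one for each mixture of the sources. Its algorithm updates the learner and the mixture weights jointly by gradient steps. The authors leave learners such as random forests and nearest neighbors for future work.

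Such learners must be refitted for each new mixture. It is therefore natural to ask whether the continuum can be replaced by the $M$ sources themselves, by some other finite list, or by a few mixtures chosen from the data.

### 1.2 Related works

**Inference with black-box learners.** Williamson et al. (2023) give the single-source theory. For nuisance functions indexed by an unknown parameter, Kallus et al. (2024) show that one localized fit suffices, given a good preliminary estimate of that parameter. Our results quantify the cost of obtaining such an estimate for stable importance. Structure-agnostic lower bounds (Balakrishnan et al., 2023; Gu, 2026; Hu and Simchi-Levi, 2026) determine how accurate a learner must be. We share their view of the learner as outside information, but our obstruction persists when it makes no error.

**Robust optimization and iterative methods.** Chen et al. (2017) reduce robust optimization to repeated optimization over mixtures, with a number of calls polynomial in the inverse accuracy. Soma et al. (2022) prove lower bounds for group robust learning with a stochastic gradient oracle.

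The order $1+\sqrt2$ was established by Kressner et al. (2018) as a convergence guarantee for a subspace method in eigenvalue optimization; see also Kangal et al. (2018). Our two-source algorithm uses the same interpolation mechanism. Our algorithm for general $M$ reuses a difference approximation, as in Shamanskii (1967) and Brent (1973).

Lower bounds on the order of convergence are known for oracles returning values and derivatives (Brent et al., 1973; Arjevani et al., 2019). They do not apply to a mixture fit, which is a whole function that can be evaluated against the data. To handle randomization we use the conditioning of Wishart matrices on adaptive queries, following Braverman et al. (2020).

### 1.3 Our results and contributions

Our main result is a lower bound for squared loss, over distributions with a bounded outcome, overlapping covariates and a strongly convex mixture value. With two sources and $T$ exact mixture fits, every procedure has worst-case error at least $\exp\{-C(1+\sqrt2)^T\}$, whatever the sample size. We prove corresponding bounds for $M$ sources and for $r$ rounds. To our knowledge these are the first lower bounds on the number of fits for this problem.

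We also give estimators that match the required number of fits up to an additive constant for two sources, up to a factor of two in the leading term for every $M$, and up to a constant factor for $r$ rounds. They use no gradients of the learner, and they have the normal limit stated by Wang et al. (2024). Their tuning uses bounds on the overlap, the curvature and the size of the fits.

### 1.4 Outline of the Paper

Section 2 defines the problem and Section 3 describes the estimators. Section 4 states the results and the hard examples. Section 5 discusses their scope. All proofs are in the appendices.

## 2 Setup and Framework

Fix $M\ge2$ and put $d=M-1$. Let $\Delta\subset\mathbb R^M$ be the probability simplex. Gradients are taken along its affine hull, and $|\cdot|$ is the Euclidean norm. We observe $n$ independent copies of $(Y,X,Z)$ from each source, independently across sources. Expectation under source $m$ is $\mathbb E_m$.

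### 2.1 Stable importance

Let $b_m=\mathbb E_m(Y\mid Z)$. Let $\mathcal H$ be the space of vectors $h=(h^{(m)})_{m\le M}$ with $h^{(m)}=f(X,Z)+g_m(Z)$, where $f$ and the $g_m$ are square integrable. Define
$$R(q,h)=\sum_m q_m\mathbb E_m\big[(Y-b_m)^2-(Y-h^{(m)})^2\big],\qquad \lambda(q)=\max_{h\in\mathcal H}R(q,h).$$
The stable importance of Wang et al. (2024) is
$$I^*=\max_{h\in\mathcal H}\min_{q\in\Delta}R(q,h)=\min_{q\in\Delta}\lambda(q).$$
The *mixture fit* $h_q$ is the maximizer of $R(q,\cdot)$ with $g_m=\mathbb E_m(Y-f\mid Z)$ for all $m$. This last condition is automatic when $q_m>0$. We write $\|h\|^2=\sum_m\mathbb E_m(h^{(m)})^2$ and $\|h\|_q^2=\sum_mq_m\mathbb E_m(h^{(m)})^2$.

**Assumption 1 (Boundedness and overlap).** We have $|Y|\le1$, and $\mathbb P^{(m)}_{X,Z}\le\Gamma\,\mathbb P^{(l)}_{X,Z}$ for all $m,l$.

**Assumption 2 (Strong convexity).** The function $\lambda(q)-\kappa|q|^2/2$ is convex on $\Delta$, where $\kappa>0$.

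Let $\mathcal P$ be the class of source distributions satisfying both assumptions, with $X\in\mathbb R^{2M}$ and $Z\in[0,1]$. The upper bounds hold on any covariate spaces. The minimizer of $\lambda$ is denoted by $\bar q$.

### 2.2 Procedures with a budget of fits

A learner, trained independently of the sample, supplies baselines $\hat b_m$ at no cost and returns $\hat h_v$ when queried at $v\in\Delta$.

**Assumption 3 (Learner).** Each $\hat h_v$ belongs to $\mathcal H$, all fitted functions are bounded by $B$, and $\sup_v\|\hat h_v-h_v\|+\|\hat b-b\|\le\epsilon_n$.

The fits are *exact* if $\epsilon_n=0$. A *procedure with $T$ fits* makes at most $T$ queries and returns an estimate $\hat I$. Each query and the estimate may depend arbitrarily on the sample, earlier fits and private randomness. The procedure has *$r$ rounds* if its queries form $r$ batches, each chosen before any answer in that batch is seen.

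Positive constants $c,C$ may change from line to line. They depend only on $M,\Gamma,\kappa,B$ and, where relevant, $r$.

## 3 Method

### 3.1 Refining the adversarial weights

Let $\hat R$ be the sample version of $R$ with $\hat b$ in place of $b$. The basic step interpolates the fitted models and evaluates the interpolant on fresh data.

> **Algorithm 1 (Refinement step).**
>
> **Input:** a simplex $K\subset\Delta$, fits at nodes $v_j$, and polynomial weights $L_j$.
>
> 1. Form $\tilde h_q=\sum_jL_j(q)\hat h_{v_j}$.
> 2. Compute $\hat R$ from $\lceil n^{3/4}\rceil$ unused observations per source.
> 3. Return a minimizer $\hat q$ of $\hat R(q,\tilde h_q)$ over $K$.

For $x\in\Delta$ and $0<\delta\le1$, define the window
$$K(x,\delta)=\{q\in\Delta:q_m\ge x_m-\delta\text{ for all }m\}.$$
It is a scaled copy of $\Delta$ with ratio in $[\delta,M\delta]$, and it contains $\bar q$ if $|x-\bar q|\le\delta$.

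A *batch step of degree $k$* fits at $\binom{k+d}{d}$ Fekete points of the window and runs Algorithm 1 with their Lagrange polynomials. Fekete points maximize the absolute Vandermonde determinant, so these polynomials are bounded by one on the window.

### 3.2 Choosing the mixtures

Let $A$ be a sufficiently large constant. Schedules I and II begin with a batch step of large constant degree on $\Delta$, which locates $\bar q$ within any prescribed constant radius. They stop as soon as the scheduled radius falls below $n^{-1/4}$. They then make one batch step of degree one and radius $n^{-1/4}$ about the current estimate.

**Schedule I (Two sources).** Identify $\Delta$ with $[0,1]$. Take a small constant $\delta_1\le1/(4A)$ and set
$$\delta_2=\delta_1/12,\qquad \delta_{t+1}=\delta_t\prod_{i<t}(A\delta_i)^2\quad(t\ge2).\tag{1}$$
Let $x_1=x_2$ be the initial estimate, with radius $\delta_2$. At step $t$, fit at a point $v_t=x_t\pm2\delta_t$ lying in $[0,1]$. For $t\ge2$, obtain $x_{t+1}$ by refining on $K(x_t,\delta_t)$ with the Lagrange polynomials of $v_1,\dots,v_t$. The offset $2\delta_t$ keeps the nodes apart, so that learning errors are not amplified.

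**Schedule II (Any $M$).** Fix an integer $J\ge0$. A cycle starts from an estimate $x$ and a radius $\delta\le1/(4A)$, and uses the radii $\delta_j=(A\delta)^{2j}\delta$. First make a batch step of degree one on $K(x,\delta)$, with interpolant $\tilde h$ and output $x_1$. For $j=1,\dots,J$, fit at $x_j$ and obtain $x_{j+1}$ by refining on $K(x_j,\delta_j)$ with the family $\hat h_{x_j}+\tilde h_q-\tilde h_{x_j}$. The next cycle starts from $(x_{J+1},\delta_{J+1})$.

**Schedule III ($r$ rounds).** Make $r$ batch steps of degree $k=\lceil A(\log n)^{1/r}\rceil$. The first is on $\Delta$. Step $j+1$ is centered at the output of step $j$ and has radius $\delta_j=\max\{\exp(-k^j/\sqrt A),\,n^{-1/4}\}$.

In every schedule, the estimate is $\hat I=\hat R(\hat q,\tilde h_{\hat q})$. Here $\hat q$ and $\tilde h$ come from the last step, and $\hat R$ is computed from all remaining observations.

## 4 Theoretical Analysis

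### 4.1 Upper bounds

**Lemma 1 (Regularity of mixture fits).** *Under Assumption 1, the following hold.*

(a) *For $h\in\mathcal H$ and square-integrable $\tilde b_m(Z)$,*
$$\sum_mq_m\mathbb E_m\big[(Y-\tilde b_m)^2-(Y-h^{(m)})^2\big]=\lambda(q)-\|h-h_q\|_q^2+\|\tilde b-b\|_q^2.\tag{2}$$

(b) *We have $|h_q^{(m)}|\le1+4\Gamma$.*

(c) *The maps $q\mapsto h_q$ and $\lambda$ extend holomorphically, with norm at most $C$, to the complex $c$-neighborhood of $\Delta$. There $h_q$ is within $Ce^{-ck}$ of a polynomial in $q$ of degree $k$.*

Define
$$\underline c_M=\frac{M-1}{\log(2M-1)},\qquad \overline c_M=\min_{J\in\{0,1,\dots\}}\frac{M+J}{\log(2J+3)}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold with $\epsilon_n=o(n^{-1/4})$. For Schedule III, suppose also that $\epsilon_n(\log n)^{(M+1)/r}=o(n^{-1/4})$. Put $\psi_m=(Y-b_m)^2-(Y-h_{\bar q}^{(m)})^2$. Then, uniformly over $\mathcal P$,*
$$\hat I-I^*=\sum_m\bar q_m(\hat{\mathbb E}_m-\mathbb E_m)\psi_m+o_p(n^{-1/2}),\tag{3}$$
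*where $\hat{\mathbb E}_m$ is the sample mean. In particular, $\sqrt n(\hat I-I^*)\leadsto N\big(0,\sum_m\bar q_m^2\operatorname{Var}_m\psi_m\big)$. The number of fits is at most*

- *$\log\log n/\log(1+\sqrt2)+O(1)$ for Schedule I;*
- *$\overline c_M\log\log n+O(1)$ for Schedule II with the best $J$;*
- *$C(\log n)^{(M-1)/r}$ for Schedule III.*

**Remark 1.** By conditioning on the training data, it suffices that Assumption 3 holds with probability tending to one. Without separate training data, one can cross-fit over a fixed number of folds and average. This preserves (3) and multiplies the number of fits by the number of folds.

### 4.2 Lower bounds

The hard examples all have the same single-source regressions. Fix a small $a>0$. Under a reference law, with expectation $\mathbb E$, let $Z$ be uniform on $[0,1]$ and let $U$ be independent and uniform on $Q=[1-a,1+a]^M$. Let $S\in\{-1,1\}^M$ have conditional probabilities
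$$\mathbb P(S=s\mid U,Z)=2^{-M}\{1+\langle s,\theta(U,Z)\rangle\},$$
where
$$\theta(u,z)=(2a)^M\Big(\frac{\partial_2\chi_z(u)}{u_1},-\frac{\partial_1\chi_z(u)}{u_2},0,\dots,0\Big).$$
Each $\chi_z$ is a $C^1$ function supported in the interior of $Q$, and we require $\sum_m|\theta_m|\le1/2$. **Source $m$** has density $U_m$ relative to the reference law, exposure $X=(U,S)$ and outcome $Y=S_m$. Put
$$\pi_m(q)=\frac{q_mU_m}{\langle q,U\rangle},\qquad \zeta_z(q)=\int\frac{\chi_z(u)}{\langle q,u\rangle}\,du,\qquad \lambda_0(q)=\mathbb E\big[\langle q,U\rangle|\pi(q)|^2\big].$$

**Lemma 2 (The hard family).** *Let $\Gamma>1$ and $\kappa\le1/2$. If $a$ is small enough, these sources belong to $\mathcal P$, with $b_m=0$ and $I^*\ge1/M$. Moreover,*
$$h_q^{(m)}=\langle\pi(q),S\rangle+\zeta_Z(q)\{\gamma_m(q)-\langle\pi(q),\gamma(q)\rangle\},\tag{4}$$
$$\lambda(q)=\lambda_0(q)+\omega(q)\,\mathbb E\zeta_Z(q)^2.\tag{5}$$
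*The functions $\gamma$ and $\omega$ are smooth and do not depend on $\chi$, and $\omega>0$ in the interior of $\Delta$.*

A fit at $v$ thus reveals exactly the function $z\mapsto\zeta_z(v)$. If $\chi_z$ varies quickly in $z$, the sample says nothing about components of $\zeta$ that vanish at the queried mixtures. Their squares still enter (5), where they move both the minimum and the minimizer.

**Theorem 2.** *Let $\Gamma>1$ and $\kappa\le1/2$. For all $n,T\ge1$ and every procedure with $T$ exact fits, there is a member of $\mathcal P$ with $I^*\ge1/M$ under which*
$$\mathbb P\big(|\hat I-I^*|>\varepsilon_T\big)\ge0.9,$$
*where one may take*

(a) *$\varepsilon_T=\exp\{-C(1+\sqrt2)^T\}$ if $M=2$;*

(b) *$\varepsilon_T=\exp\{-C(2M-1)^{T/(M-1)}\}$ for any $M$;*

(c) *$\varepsilon_T=\exp\{-CT^{r/(M-1)}\}$ if the procedure has $r$ rounds.*

*This remains true if the procedure is also given every $\mathbb E_m(Y\mid X,Z)$, every $b_m$ and all covariate density ratios.*

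Let $T^*(n)$ be the least number of exact fits with which some procedure achieves
$$\sup_{\mathcal P}\mathbb P\big\{|\hat I-I^*|>10(2+4\Gamma)^2n^{-1/2}\big\}\le1/4.$$
Define $T_r^*(n)$ in the same way for $r$ rounds. Since $|\psi_m|\le(2+4\Gamma)^2$, the two theorems give the following.

**Corollary 1.** *Fix $M$, $r$, $\Gamma>1$ and $\kappa\le1/2$. As $n\to\infty$,*
$$T^*(n)=\frac{\log\log n}{\log(1+\sqrt2)}+O(1)\quad\text{if }M=2,$$
$$\underline c_M\log\log n-O(1)\le T^*(n)\le\overline c_M\log\log n+O(1),$$
$$T_r^*(n)\asymp(\log n)^{(M-1)/r}.$$

Taking $J=M-2$ shows that $\overline c_M\le2\underline c_M$. Taking $J=\lceil M/\log M\rceil$ shows that both constants are asymptotic to $M/\log M$.

**Remark 2.** The obstruction needs both covariate shift and source-specific adjustment. If $\Gamma=1$, then $h_q$ is linear in $q$, so $M$ fits determine all the others.

Without adjustment, the fit is $\sum_mq_mp_m\mu_m/\sum_mq_mp_m$, where $p_m$ and $\mu_m$ are the covariate densities and regressions. Exact fits at the vertices and edge midpoints of $\Delta$ reveal $p_m/p_l$ wherever $\mu_m\ne\mu_l$. At each covariate value, either these pairs connect all sources or all the $\mu_m$ agree. Hence $M(M+1)/2$ exact fits determine all the others.

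## 5 Conclusion and Discussion

For squared loss, stable importance can be estimated with the same learning rate as single-source importance, but it needs an unbounded number of fits. The continuum of mixtures in Wang et al. (2024) can be reduced to order $(\log n)^{M-1}$ prespecified mixtures, or order $\log\log n$ sequentially chosen ones, and no further.

The lower bounds concern guarantees that are uniform over $\mathcal P$, and the hard distribution depends on $n$. They do not cover methods that assume smoothness in $Z$ or have accurate learners for other objects, such as the law of $X$ given $Z$. Our schedules are designed for asymptotic sharpness, and we have not studied their finite-sample performance. The exact leading constant for $M\ge3$ and the extension to other losses remain open.

## Appendix A: Proofs of the upper bounds

### A.1 Proof of Lemma 1

The form $\mathbb E_m\operatorname{Var}_m(f\mid Z)=\min_g\mathbb E_m\{f-g(Z)\}^2$ changes by at most a factor $\Gamma$ with $m$. Give $L^2(X,Z)/L^2(Z)$ the inner product $\Gamma\,\mathbb E_1\operatorname{Cov}_1(\cdot,\cdot\mid Z)$. The $m$-th form is then $\langle A_mf,f\rangle$ for a self-adjoint operator with $\Gamma^{-2}\le A_m\le1$. Also $\mathbb E_m\operatorname{Cov}_m(Y,f\mid Z)=\langle y_m,f\rangle$ for some $y_m$ of norm at most one.

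Put $A_q=\sum_mq_mA_m$ and $y_q=\sum_mq_my_m$. After optimizing over the $g_m$, the reward is $2\langle y_q,f\rangle-\langle A_qf,f\rangle$. Therefore
$$f_q=\sum_{j\ge0}(1-A_q)^jy_q,\qquad h_q^{(m)}=b_m+f_q-\mathbb E_m(f_q\mid Z),\qquad \lambda(q)=\langle y_q,f_q\rangle.$$
In a complex neighborhood of $\Delta$ we have $\|1-A_q\|\le1-\Gamma^{-2}/2$, so the series converges geometrically. This proves (c). Part (a) is the Pythagorean identity for the projections $h_q$ and $b_m$.

For (b), let $\mu_m=\mathbb E_m(Y\mid X,Z)$ and $\pi_l=q_lp_l/\sum_jq_jp_j$, where the $p_l$ are covariate densities. The normal equations are
$$f=\sum_l\pi_l(\mu_l-g_l),\qquad g_m-\sum_l\mathbb E_m(\pi_l\mid Z)g_l=\mathbb E_m\Big(Y-\sum_l\pi_l\mu_l\,\Big|\,Z\Big).\tag{6}$$
The matrix with entries $\mathbb E_m(\pi_l\mid Z)\ge q_l/\Gamma$ is stochastic. It therefore contracts the oscillation $\max_mg_m-\min_mg_m$ by a factor $1-1/\Gamma$. The right side of the second equation has oscillation at most $4$, so $g$ has oscillation at most $4\Gamma$. The first equation now gives (b). ∎

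### A.2 One refinement step

**Lemma 3.** *In Algorithm 1, let $\bar q\in K$ and $\epsilon_n\le n^{-1/4}\le\delta\le1$. Put $\rho_q=\sum_jL_j(q)h_{v_j}-h_q$. Suppose that, on $K$,*
$$\sum_j\big(|L_j|+\delta|\nabla L_j|\big)\le\Lambda,\qquad \|\rho_q\|+\delta\|\nabla\rho_q\|\le s\le C\Lambda\delta.$$
*Suppose also that $\Lambda\ge1$ and the degrees of the $L_j$ are at most $(\log n)^C$. Then $\|\tilde h_q-h_q\|\le s+\Lambda\epsilon_n$ on $K$. For large $n$, with conditional probability at least $1-n^{-1/25}$,*
$$|\hat q-\bar q|+\{\lambda(\hat q)-I^*\}^{1/2}\le C(s+\Lambda\epsilon_n)^2/\delta+n^{-1/3}.\tag{7}$$

*Proof.* Assumption 3 gives $\|\tilde h_q-h_q\|+\delta\|\nabla(\tilde h_q-h_q)\|\le s+\Lambda\epsilon_n$. Let $\hat\lambda(q)=\hat R(q,\tilde h_q)$. By (2), the conditional mean of $\nabla\hat\lambda$ is within $C(s+\Lambda\epsilon_n)^2/\delta$ of $\nabla\lambda$.

Since $|\tilde h_q^{(m)}|\le B\Lambda$ and $\|\nabla\tilde h_q\|\le C\Lambda$, the centered gradient has root mean square at most $C\Lambda^2n^{-3/8}$ at each $q$. It is a polynomial of polylogarithmic degree, so its supremum on $K$ is at most the sum of its norms at polylogarithmically many Fekete points. By Markov's inequality, this supremum is at most $cn^{-1/3}$ with the stated probability.

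With $D=\sup_K|\nabla(\hat\lambda-\lambda)|$, the definition of $\hat q$ gives
$$\tfrac\kappa2|\hat q-\bar q|^2\le\lambda(\hat q)-\lambda(\bar q)\le D|\hat q-\bar q|.$$
This implies (7). ∎

For a batch step of degree $k$, Markov's polynomial inequality on a simplex (Wilhelmsen, 1974) gives $|\nabla L_j|\le Ck^2/\delta$. Interpolation reproduces polynomials of degree $k$. Comparing $h_q$ with the polynomial of Lemma 1(c), or with its Taylor polynomial at $\bar q$, and using Cauchy's estimate for gradients, we may take
$$\Lambda=Ck^{d+2},\qquad s=C\Lambda\min\{e^{-ck},(C\delta)^{k+1}\}.\tag{8}$$

### A.3 Proof of Theorem 1

Every step below has $\Lambda\epsilon_n=o(n^{-1/4})$. The right side of (7) is then at most $\max\{Cs^2/\delta,n^{-1/4}\}$ for large $n$. There are $O(\log\log n)$ steps, so with probability tending to one (7) holds at every step whose hypotheses hold. We check inductively that each estimate is within the larger of $n^{-1/4}$ and its scheduled radius of $\bar q$. The initial step is covered by (8).

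*Schedule I.* We have $\delta_{i+1}\le\delta_i/12$ and $\delta_i\le|v_i-\bar q|\le3\delta_i$. Hence $|v_i-v_j|\ge\delta_i/2$ for $i<j$. On the complex disc $|q-x_t|\le2\delta_t$ we have $|q-v_i|\le6\delta_i$, so
$$|L_j(q)|\le\prod_{i<j}\Big(1+\frac{12\delta_j}{\delta_i}\Big)\prod_{j<i\le t}\frac{12\delta_i}{\delta_j}\le\frac{C\delta_t}{\delta_j}.$$
Hermite's remainder formula, on a circle of fixed radius about $\bar q$, gives $\|\rho_q\|\le\prod_{i\le t}(C\delta_i)$ on the same disc. By Cauchy's estimate we may take $\Lambda=C$ and $s=\prod_{i\le t}(C\delta_i)$. Thus $Cs^2/\delta_t\le\delta_{t+1}$ when $A$ is large.

By (1), the positive numbers $y_t=-\log(A\delta_t)$ satisfy $y_{t+1}=2y_t+y_{t-1}$ for $t\ge3$. So $y_t\ge c(1+\sqrt2)^t$, which gives the stated count.

*Schedule II.* The batch step has $s\le C\delta^2$, so $Cs^2/\delta\le\delta_1$. On each inner window, the slope of the affine interpolant of the exact fits is within $C\delta$ of $\nabla h_q$. The residual in inner step $j$ vanishes at $x_j$. That step therefore has $\Lambda=C$ and $s=C\delta\delta_j$, and $Cs^2/\delta_j\le\delta_{j+1}$. A cycle uses $M+J$ fits and replaces $A\delta$ by $(A\delta)^{2J+3}$, which gives the count.

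*Schedule III.* For large $A$ and $n$, (8) gives $s\le\exp(-k/\sqrt A)$ in the first step and $s\le\delta_j^{2k/3}$ in step $j+1$. In the latter case $Cs^2/\delta_j\le\delta_j^k\le\delta_{j+1}$. The radii are therefore valid, and the last step has $s\le1/n$. The number of fits is $r\binom{k+d}{d}$.

In every schedule the last step has $s=O(n^{-1/2})$. By Lemma 3, both $|\hat q-\bar q|$ and $\|\tilde h_{\hat q}-h_{\hat q}\|$ are $o_p(n^{-1/4})$, and $\lambda(\hat q)-I^*=o_p(n^{-1/2})$. By (2), the conditional mean of $\hat I$ is $I^*+o_p(n^{-1/2})$. Its summands from source $m$ converge in $L^2$ to $\bar q_m\psi_m$, and earlier steps used only $o(n)$ observations. Chebyshev's inequality gives (3). ∎

## Appendix B: Proofs of the lower bounds

### B.1 Proof of Lemma 2

The density ratios are $U_m/U_l$, so Assumption 1 holds once $(1+a)/(1-a)\le\Gamma$. Derivatives of $\chi_z$ integrate to zero, so $b_m=\mathbb E(U_mS_m\mid Z)=0$.

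The operator $q_1\partial_2-q_2\partial_1$ annihilates $\langle q,u\rangle$. Integration by parts therefore gives
$$\mathbb E_m\{Y-\langle\pi,S\rangle\mid Z=z\}=-\int\frac{u_m}{\langle q,u\rangle}(q_1\partial_2-q_2\partial_1)\chi_z\,du=\zeta_z(q)\,(-q_2,q_1,0,\dots,0)_m.$$
Let $\mathsf P(q)$ be the matrix with entries $\mathbb E(U_m\pi_l)$. By the contraction in Section A.1, the kernel of $I-\mathsf P$ consists of the constant vectors. Since $q^\top\mathsf P=q^\top$, its range is $q^\perp$. The system
$$(I-\mathsf P)\gamma=(-q_2,q_1,0,\dots,0)^\top,\qquad\gamma_M=0,$$
thus has a unique solution, which is smooth in $q$. Now (6) gives (4).

The coordinates of $S$ satisfy $\mathbb E(S_lS_m\mid U,Z)=0$ for $l\ne m$. Hence the predictor with all components equal to $\langle\pi,S\rangle$ has reward $\lambda_0(q)\ge1/M$. Applying (2) to it gives (5), with
$$\omega(q)=\sum_mq_m\mathbb E\big[U_m\{\gamma_m-\langle\pi,\gamma\rangle\}^2\big].$$
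In the interior of $\Delta$, the vector $\gamma$ is not constant, so $\omega>0$.

Finally, $h_q^{(m)}-h_{q'}^{(m)}$ equals $\langle\pi(q)-\pi(q'),S\rangle$ plus a function of $(U,Z)$. The conditional law of $S$ dominates half the uniform law. By (2),
$$\lambda(q')-R(q',h_q)\ge\tfrac12\mathbb E\big[\langle q',U\rangle|\pi(q)-\pi(q')|^2\big]\ge\tfrac14|q-q'|^2.$$
The last step holds for small $a$, since $\pi$ is then $C^1$-close to the identity on $\Delta$. The function $R(\cdot,h_q)$ is affine and equals $\lambda$ at $q$. So Assumption 2 holds with $\kappa=1/2$. ∎

### B.2 A prior on the hard family

For $k\ge1$, choose a probability density $\sigma_k\in C^{k+1}$, supported in the interior of $Q$, with $|\partial^\alpha\sigma_k|\le C(Ck)^{|\alpha|}$ for $|\alpha|\le k+1$. For example, in each coordinate convolve the uniform law on $[1-a/2,1+a/2]$ with $k+3$ centered uniform laws of half-width $a/\{4(k+3)\}$. Each derivative can be placed on a different narrow factor, at a cost of $4(k+3)/a$.

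Let $D_k=\binom{k+d}{d}$, and define vectors in $\mathbb R^{D_k}$ by
$$\phi_k(q)=(q^\alpha)_{|\alpha|=k},\qquad\Psi_k=(\partial^\alpha\sigma_k/k!)_{|\alpha|=k}.$$
Then $|\Psi_k|+|\nabla\Psi_k|\le C^k$. Integration by parts gives
$$\int\frac{\Psi_k(u)}{\langle q,u\rangle}\,du=w_k(q)\phi_k(q),\qquad w_k(q)=\int\frac{\sigma_k(u)}{\langle q,u\rangle^{k+1}}\,du.$$

Fix an integer $\bar k$ larger than every degree used below. No constant will depend on it. For $k\le\bar k$, let $G_k$ be independent $J_k\times D_k$ standard Gaussian matrices, with $J_k=D_k+M+2$. Split $[0,1]$ into $N$ equal cells. For each cell $i$, draw independent vectors $\xi_{k,i}$ uniformly from the sphere of radius $\sqrt{J_k}$ in $\mathbb R^{J_k}$. For a small constant $\beta>0$ and $z$ in cell $i$, set
$$\chi_z=\sum_{k\le\bar k}\beta^k\langle\xi_{k,i},G_k\Psi_k\rangle,\qquad\text{so that}\qquad\zeta_z(q)=\sum_{k\le\bar k}\beta^kw_k(q)\langle\xi_{k,i},G_k\phi_k(q)\rangle.\tag{9}$$
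Averaging (5) over $\xi$ gives
$$\lambda_G(q)=\lambda_0(q)+\sum_{k\le\bar k}\Omega_k(q)|G_k\phi_k(q)|^2,\qquad\Omega_k=\beta^{2k}\omega w_k^2.$$

The event $\mathcal G=\{\|G_k\|_F^2\le100\cdot2^kJ_kD_k\text{ for all }k\}$ has probability at least $0.99$. On it, $|\chi_z|+|\nabla\chi_z|\le\sum_k(C\beta)^k$. So for small $\beta$, Lemma 2 applies to every $\xi$, and $0\le\lambda_G-\lambda_0\le C\beta^2$.

Call a function on $\Delta$ *regular* if it is $\frac12$-strongly convex, has a $C$-Lipschitz gradient, and has its minimizer within $1/(4M)$ of the barycenter. By symmetry, $\lambda_0$ is minimized at the barycenter. Lemmas 1 and 2 then show that $\lambda_G$ is regular on $\mathcal G$ if $\beta$ is small. Fix such a $\beta$, and denote the minimizer of $\lambda_G$ by $q^*$.

Let $\mathcal B\subset\Delta$ be the closed ball of radius $1/(2M)$ about the barycenter. Then $\Omega_k\ge C^{-k}$ on $\mathcal B$, and $\Omega_k$ has $C^2$ norm at most $C^k$.

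### B.3 Reduction to a matrix game

In the *matrix game*, a player queries $v_t\in\Delta$ and receives $G_k\phi_k(v_t)$ and $G_k^\top G_k\phi_k(v_t)$ for every $k$. The aim is to estimate $\min\lambda_G$. Let $\mathcal F_t$ be generated by all private randomness and the first $t$ answers, so that $v_{t+1}$ is $\mathcal F_t$-measurable.

Let $\Pi_{k,t}$ be the projection onto the span of $\{G_k\phi_k(v_s):s\le t\}$. Both $\Pi_{k,t}$ and $\Pi_{k,t}G_k$ are $\mathcal F_t$-measurable.

**Lemma 4.** *Suppose every player with $T$ queries, in $r$ rounds where applicable, satisfies*
$$\mathbb P\big(\mathcal G,\ |\hat I-\min\lambda_G|>2\varepsilon\big)\ge0.97.$$
*Then the conclusion of Theorem 2 holds with $\varepsilon_T=\varepsilon$.*

*Proof.* We show that a player can simulate any statistical procedure. Fix $G\in\mathcal G$. The observations $(U,Z)$ have a known law. Except with probability $(nM)^2/N$, their $Z$-values lie in distinct cells.

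On that event, after averaging over $\xi$, the observed vectors $S$ are independent and uniform. The player can therefore generate the sample. Given the sample, the cells are independent, and $(\xi_{k,i})_k$ has density
$$1+\sum_k\langle\xi_{k,i},G_k\vartheta_{k,i}\rangle$$
relative to its prior. Here $\vartheta_{k,i}$ is a known function of the observation in cell $i$, and is zero for an empty cell.

For fixed orthogonal projections $\Pi_k$, reflection symmetry shows that $(\Pi_k\xi_{k,i})_k$ has density
$$1+\sum_k\langle\Pi_k\xi_{k,i},\Pi_kG_k\vartheta_{k,i}\rangle\tag{10}$$
relative to its prior. Reveal the vectors $\Pi_{k,t}\xi_{k,i}$ successively in $t$. The subspaces are nested, and given $G$ each is determined by the past. The conditional law at time $t$ is thus obtained from (10), with $\Pi_k=\Pi_{k,t}$, by conditioning on the earlier projections. It depends on $G$ only through quantities the player knows, so the player can sample from it.

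By (9) and (4), these projections and the answers determine the exact fit at $v_t$. The regressions, baselines and density ratios are the same throughout the family, so they can be supplied too. If (10) fails to be a positive density, which can happen only outside $\mathcal G$, the player acts arbitrarily.

For each $G\in\mathcal G$, the simulated and actual outputs differ in total variation by at most $(nM)^2/N$. By the law of large numbers for the sample second moments of the $\xi$'s, $\sup_\Delta|\lambda-\lambda_G|\to0$ in probability as $N\to\infty$, uniformly on $\mathcal G$. For large $N$, the prior average of $\mathbb P(|\hat I-I^*|>\varepsilon)$ given $\mathcal G$ therefore exceeds $0.9$. Some member of the family attains this. ∎

### B.4 Anti-concentration after $t$ queries

Fix $t$ and suppress it in $\Pi_k$. Let $\mathcal N_k$ be the orthogonal complement of $\phi_k(v_1),\dots,\phi_k(v_t)$. Given $\mathcal F_t$, the matrices $\tilde G_k=(I-\Pi_k)G_k$ vanish on $\mathcal N_k^\perp$ and are independent standard Gaussian maps from $\mathcal N_k$ to $\ker\Pi_k$. This follows by induction. A new answer either reveals nothing about $\tilde G_k$, or reveals its value on one vector and then its row in the direction of that value. The remaining block is again standard Gaussian.

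Consequently,
$$|G_k\phi_k|^2=|\Pi_kG_k\phi_k|^2+\phi_k^\top W_k\phi_k.$$
The first term is known, and $W_k=\tilde G_k^\top\tilde G_k$ is standard Wishart on $\mathcal N_k$ with $\nu\ge\dim\mathcal N_k+M+2$ degrees of freedom.

For a polynomial $p$ in $q_1,\dots,q_d$, let $\|p\|_1$ be the sum of its absolute coefficients. Call $p$ *$(t,k)$-admissible* if it is $\mathcal F_t$-measurable, has degree at most $k$, vanishes at $v_1,\dots,v_t$, and has $\|p\|_1\le C^k$. Homogenizing with $\sum_mq_m=1$ gives $p=\langle\mathbf p,\phi_k\rangle$, with $\mathbf p\in\mathcal N_k$ and $|\mathbf p|\le M^k\|p\|_1$.

**Lemma 5.** *Let $p,\tilde p$ be $(t,k)$-admissible, and put $\varphi=\Omega_kp\tilde p$. Let $\mathcal E$ be an $\mathcal F_t$-measurable set of functions. If $\{\tau:F+\tau\varphi\in\mathcal E\}$ has measure at most $\eta$ for every function $F$, then $\mathbb P(\lambda_G\in\mathcal E\mid\mathcal F_t)\le C^k\eta$.*

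*Proof.* Condition on all blocks other than $k$. Let $H=(\mathbf p\tilde{\mathbf p}^\top+\tilde{\mathbf p}\mathbf p^\top)/2$. Adding $\tau H$ to $W_k$ adds $\tau\varphi$ to $\lambda_G$. Put $D=\dim\mathcal N_k$. The Wishart density $\varpi$, extended by zero, is $C^1$ and satisfies
$$\partial_H\log\varpi(W)=\tfrac12\operatorname{tr}\big[\{(\nu-D-1)W^{-1}-I\}H\big].$$
The positive definite matrix $(\nu-D-1)W^{-1}$ has mean $I$. Diagonalizing $H$ shows that $\int|\partial_H\varpi|$ is at most the nuclear norm of $H$, which is at most $C^k$. On each line in direction $H$, the maximum of $\varpi$ is at most $\int|\partial_H\varpi|\,d\tau$. Fubini's theorem finishes the proof. ∎

**Lemma 6 (Hyperplanes).** *Let $\varphi$ be as in Lemma 5. Let $\ell$ be an $\mathcal F_t$-measurable affine function with unit gradient, and let $\partial$ denote differentiation along that gradient. If $\varphi$ is constant on $\{\ell=0\}\cap\Delta$, then*
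$$\mathbb P\big(\mathcal G,\ |\ell(q^*)|<\eta|\partial\varphi(q^*)|\ \big|\ \mathcal F_t\big)\le C^k\eta.$$

*Proof.* We may assume $\eta\le C^{-k}$ for a large $C$. Let $F$ be regular, with a minimizer $x$ satisfying $|\ell(x)|<\eta|\partial\varphi(x)|$. The projection $x'$ of $x$ onto $\{\ell=0\}$ then lies in $\mathcal B$. Let $y$ minimize $F$ on $\{\ell=0\}\cap\mathcal B$. Since $\nabla F(x)=0$,
$$\tfrac14|y-x|^2\le F(y)-F(x)\le F(x')-F(x)\le C\ell(x)^2.$$
The function $\partial\varphi$ is $C^k$-Lipschitz, so $|\partial\varphi(y)|\ge|\partial\varphi(x)|/2>0$. It follows that
$$|\partial F(y)|\le C|y-x|\le C\eta|\partial\varphi(y)|.$$
Adding $\tau\varphi$ to $F$ leaves $y$ unchanged and adds $\tau\,\partial\varphi(y)$ to $\partial F(y)$. So on any line in direction $\varphi$, the functions under consideration lie in an interval of length at most $C\eta$. Apply Lemma 5. ∎

**Lemma 7 (Small sets).** *Let $p$ be $(t,k)$-admissible, of degree at most $k-1$. Let $s>0$, and let $\mathcal A\subset\{|p|\ge s\}$ be an $\mathcal F_t$-measurable Borel set. Then*
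$$\mathbb P(\mathcal G,\ q^*\in\mathcal A\mid\mathcal F_t)\le C^ks^{-2d}\operatorname{vol}(\mathcal A).$$

*Proof.* Fix $y\in\mathcal A\cap\mathcal B$. Condition on the other blocks and on $x=\tilde G_k\phi_k(y)$. Then $\nabla\lambda_G(y)$ is Gaussian. Its standard deviation in a unit direction $e$ is $2\Omega_k(y)|x|$ times the length of the projection of $\partial_e\phi_k(y)$ onto $\mathcal N_k\cap\phi_k(y)^\perp$.

That subspace contains the coefficient vector of $p(q)\langle e,q-y\rangle$, whose inner product with $\partial_e\phi_k(y)$ is $p(y)$. The standard deviation is thus at least $C^{-k}s|x|$ in every direction. Testing against $\mathbf p$ likewise shows that $|x|$ is at least $C^{-k}s$ times a chi variable with $\nu\ge d+3$ degrees of freedom. This variable has a bounded moment of order $-d$. Hence, given $\mathcal F_t$, the vector $\nabla\lambda_G(y)$ has density at most $C^ks^{-2d}$.

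On $\mathcal G$, the inequality $|q^*-y|\le\delta$ implies $|\nabla\lambda_G(y)|\le C\delta$. Its probability is therefore at most $C^ks^{-2d}\delta^d$ for every $\delta>0$. The Vitali covering lemma gives the claim. ∎

### B.5 Proof of Theorem 2

We may assume that the player uses all its queries. It suffices to find a polynomial $p$, admissible at the final time with some deterministic degree bound $k$, and a deterministic $s>0$ such that
$$\mathbb P(\mathcal G,\ |p(q^*)|<s)\le0.01.\tag{11}$$

To see this, put $\varphi=\Omega_kp^2$ and $s'=s^2\min_{\mathcal B}\Omega_k$. Let $\mathcal E$ consist of the regular functions $F$ such that $\varphi\ge s'$ at the minimizer of $F$ and $|\hat I-\min F|\le\eta s'$. Suppose $F+\tau\varphi$ and $F+\tau'\varphi$ both belong to $\mathcal E$, with $\tau<\tau'$. Evaluating the first at the minimizer of the second gives
$$\min(F+\tau\varphi)\le\min(F+\tau'\varphi)-(\tau'-\tau)s'.$$
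Hence $\tau'-\tau\le2\eta$. By Lemma 5, $\mathbb P(\lambda_G\in\mathcal E)\le0.01$ for a suitable $\eta=C^{-k}$. Together with (11) and $\mathbb P(\mathcal G)\ge0.99$, this verifies the hypothesis of Lemma 4 with
$$\varepsilon=C^{-k}s^2.\tag{12}$$

In parts (a) and (b) we apply Lemma 6 at most $Ck$ times for each $k$. Taking $\eta=C^{-k}$ with $C$ large makes the total failure probability at most $0.01$. We argue on $\mathcal G$ and outside these failure events.

**Part (a).** Identify $\Delta$ with $[0,1]$. Define
$$p_t(q)=\prod_{i\le t}(q-v_i),\qquad s_t=|p_t(q^*)|,\qquad H_t=|p_t(q^*)p_t'(q^*)|,$$
with the convention $s_0=H_0=1$. Fix $t<T$ and put $k=t+1$. The roots and critical points of $p_{t+1}$ are $\mathcal F_t$-measurable, and there are at most $2t+1$ of them. We claim that each such point $y$ satisfies
$$|q^*-y|\ge\delta:=C^{-k}H_t.\tag{13}$$

This is immediate if $y\notin\mathcal B$, since $H_t\le k$. If $y\in\mathcal B$ and $t\ge1$, apply Lemma 6 to the hyperplane $\{y\}$ and
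$$\varphi(q)=\Omega_k(q)p_t(q)^2\Big\{1-\frac{\Omega_k'(y)}{\Omega_k(y)}(q-y)\Big\}.$$
Here $\varphi'(y)=2\Omega_k(y)p_t(y)p_t'(y)$. Both $\varphi'$ and $p_tp_t'$ are $C^k$-Lipschitz, so
$$|\varphi'(q^*)|\ge C^{-k}H_t-C^k|q^*-y|.$$
Combining this with $|q^*-y|\ge\eta|\varphi'(q^*)|$ gives (13). For $t=0$, use $\varphi(q)=\Omega_1(q)(q-y)$ in the same way.

Now consider $L=p_{t+1}'/p_{t+1}$. By (13), it has no zero or pole in $(q^*-\delta,q^*+\delta)$. On this interval,
$$-L'(q)=\sum_{i\le t+1}\frac1{(q-v_i)^2}\ge\frac1{4(q^*-v_{t+1})^2}.$$
Since $L$ keeps its sign, $|L(q^*)|\ge\delta/\{4(q^*-v_{t+1})^2\}$. Also $s_{t+1}=s_t|q^*-v_{t+1}|$ and $H_{t+1}=s_{t+1}^2|L(q^*)|$. Therefore
$$s_{t+1}\ge C^{-k}H_ts_t,\qquad H_{t+1}\ge C^{-k}H_ts_t^2.$$

The product $\Theta_t=H_ts_t^{\sqrt2}$ thus satisfies
$$\Theta_{t+1}\ge C^{-(t+1)}\Theta_t^{1+\sqrt2},\qquad\Theta_0=1.$$
As $\sum_t t(1+\sqrt2)^{-t}<\infty$, we get $\Theta_T\ge\exp\{-C(1+\sqrt2)^T\}$. Since $H_T\le T$, the same form of bound holds for $s_T$. This is (11) for $p=p_T$, and (12) proves (a).

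**Part (b).** Pad the queries and divide them into $\lceil T/d\rceil$ consecutive groups of size $d$. We construct polynomials $p_i$ of degree $i$ that vanish on the first $i$ groups, starting from $p_0=1$.

Consider group $i+1$ and put $k=i+1$ and $\ell_0=1$. For $1\le j\le d$, choose an affine function $\ell_j$ with unit gradient that vanishes at the first $j$ queries of this group. This is possible because $d$ points always lie on a hyperplane. The function $\ell_j$ is known before the $j$-th answer of the group is received.

At that time, apply Lemma 6 to $\ell_j$ and $\varphi=\Omega_k(p_i\ell_{j-1})(p_i\ell_j)$. We have
$$\partial\varphi=\Omega_kp_i^2\ell_{j-1}+\ell_j\,\partial(\Omega_kp_i^2\ell_{j-1}),$$
and the last derivative is bounded by $C^k$. Hence
$$|\ell_j(q^*)|\ge C^{-k}p_i(q^*)^2|\ell_{j-1}(q^*)|.$$
Set $p_{i+1}=p_i\ell_d$. Iterating over $j$ gives $|p_{i+1}(q^*)|\ge C^{-k}|p_i(q^*)|^{2d+1}$, and so
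$$|p_i(q^*)|\ge\exp\{-C(2d+1)^i\}.$$
Taking $i=\lceil T/d\rceil$ in (11) and (12) proves (b).

**Part (c).** Pad each round to $T$ queries. Choose $k\le CT^{1/d}$ with $\binom{k-1+d}{d}>rT$. By a dimension count, there is a polynomial $p_j$ of degree at most $k-1$, with $\|p_j\|_1=1$, that vanishes at all queries of the first $j$ rounds. It can be chosen before round $j$ is answered.

We use the inequality of Brudnyi and Ganzburg (1973). For a convex body $K\subset\mathbb R^d$, a measurable $\mathcal A\subset K$ of positive volume, and a polynomial $p$ of degree at most $k$,
$$\sup_K|p|\le\{4d\operatorname{vol}(K)/\operatorname{vol}(\mathcal A)\}^k\sup_{\mathcal A}|p|.$$
Take $K=[-1,1]^d$. Expansion in products of Chebyshev polynomials gives $\|p\|_1\le C^k\sup_K|p|$. Thus, for every $\eta>0$,
$$\operatorname{vol}\{q\in\Delta:|p_j(q)|<\eta^k\}\le C\eta.$$

Lemma 7 at time zero, with the constant polynomial and block $1$, gives $\mathbb P(\mathcal G,|p_1(q^*)|<\eta^k)\le C\eta$. At the end of round $j$, it gives
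$$\mathbb P\big(\mathcal G,\ |p_j(q^*)|\ge s_j,\ |p_{j+1}(q^*)|<\eta^k\big)\le C^ks_j^{-2d}\eta$$
for any $s_j>0$. Choose $s_1=C^{-k}$ and $s_{j+1}=(C^{-k}s_j^{2d})^k$, with $C$ so large that each of these $r$ probabilities is at most $1/(100r)$. Then (11) holds for $p_r$ with $s_r\ge\exp(-Ck^r)$. By (12), this proves (c). ∎
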